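# Generalized full matching under arbitrary monotone losses, with sharp bottleneck bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized full matching divides a sample into groups that each contain prescribed numbers of units from any number of treatment conditions. Sävje, Higgins and Sekhon showed how to find one whose largest within-group distance is at most four times the optimum $\lambda^*$. We extend their guarantee from the worst match to arbitrary losses, and we sharpen it. For every nondecreasing loss function, a deterministic polynomial-time algorithm finds an admissible matching whose average loss, after distances are divided by 56, is at most 728 times the optimum. These constants do not depend on the loss, the metric or the constraints. The result covers hard calipers, the share of poor matches, and power means of all orders. A second algorithm attains the largest distance $2\lambda^*+4\tau$ for any $\tau\ge0$, while matching near-optimally all units that have an admissible neighborhood of radius $\tau$. Neither coefficient can be lowered. For distances between treatment conditions, we reduce the factor from four to three and widen the class of constraints. Three is optimal for that class.

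## 1 Introduction

### 1.1 What a bottleneck bound leaves open

Sävje, Higgins and Sekhon (2017) matched 6,762,701 registered voters in Michigan across six treatment conditions. Their main theorem certifies that the largest distance within a group is at most four times what it has to be. In a sample of this size, one voter at a remote address can determine that benchmark. The certificate then says little about the millions of voters for whom close matches exist.

Investigators usually want more. They may impose a caliper and seek small average distances subject to it, or they may want to minimize the share of matches that exceed some tolerance. Sävje et al. examine average distances by simulation and prove no bound for them.

No such bound follows from a bottleneck guarantee. Suppose each group needs a treated unit and a control. On a line, put $N$ controls and one treated unit at 0, another $N$ controls at 1, and one unit of each kind at a distant point $b$. The optimal largest distance is 1. Every matching within a factor less than $b-1$ of this puts the $2N$ controls in one group, so its mean within-group distance tends to $1/2$ as $N$ grows. Joining the controls at 1 to the distant pair sends the mean to zero.

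### 1.2 Methodological contribution

Our main result, Theorem 8, gives a constant-factor guarantee for every nondecreasing loss. The loss may be discontinuous, grow arbitrarily fast, or be infinite beyond a caliper. The compositional constraints are met exactly, and they may grow with the sample.

The obstacle is that a long reassignment can cost arbitrarily more than the short steps it replaces. We therefore pass shortages along chains of groups, moving each unit at most a few steps. A group can relay only a limited amount, so the main work is to prevent congestion for all treatment conditions at once.

We then return to the bottleneck objective. Theorem 10 lowers the factor from four to two and determines the exact price of also matching well in dense regions. Theorem 11 treats distances between conditions, and Proposition 12 shows that these bounds are sharp.

The results are theoretical. The algorithms take polynomial time but are slower than that of Sävje et al., and the constants in Theorem 8 have not been optimized.

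## 2 Generalized full matching

### 2.1 Background

Rosenbaum (1991) introduced full matching for two conditions, where network flows give optimal solutions. The algorithm of Sävje et al. builds on the blocking algorithm of Higgins, Sävje and Sekhon (2016).

With only a size constraint, the problem is known as $r$-gather. Aggarwal et al. (2010) obtain a factor of two for the largest radius by combining separated seeds with a flow. Li, Yi and Zhang (2010) obtain the same factor under a diversity constraint. Rösner and Schmidt (2018) allow a lower bound for each color and a cap on the number of clusters, and obtain a factor of four for the radius. The case $\tau=0$ of Theorem 10 is an adaptation of the argument of Aggarwal et al. The new content of that theorem is the sharp trade-off with local quality. Epasto et al. (2022) prove unit-level bounds for $r$-gather. For sums of powers of distances, they obtain a factor proportional to the minimum group size.

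For the sum of distances under size constraints, constant factors are due to Svitkina (2010), Ahmadian and Swamy (2012) and Li (2019). We borrow Svitkina's view of a dissolved group as a supplier of units. Arutyunova and Schmidt (2021) point out that these analyses use the triangle inequality an unbounded number of times, so they fail even for squared distances. Their own algorithm for that case relaxes the constraints. We know of no published guarantee like Theorem 8, even for a single condition.

### 2.2 Admissible matchings

The sample $\mathbf U$ has $n$ units, and unit $i$ has treatment condition $W_i\in\{1,\dots,k\}$. Distances $d(i,j)$ are nonnegative and symmetric, satisfy the triangle inequality, and have $d(i,i)=0$.

**Definition 1.** A set of units *satisfies* $\mathcal C=(c_1,\dots,c_k,t)$ if it has at least $c_\kappa$ units of each condition $\kappa$ and at least $t$ units in all. An *admissible matching* $\mathbf M$ is a partition of $\mathbf U$ into such sets.

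We assume that $\mathbf U$ satisfies $\mathcal C$ and, without loss of generality, that $t\ge\max(1,\sum_\kappa c_\kappa)$. We describe $\mathcal C$ by $t$ *slots*. For each $\kappa$, there are $c_\kappa$ slots that accept only condition $\kappa$, and the remaining slots accept any unit. A set satisfies $\mathcal C$ exactly when distinct members can occupy all the slots.

### 2.3 Near-optimal matchings

Let $L^{Max}(\mathbf M)$ be the largest distance within a group, and let $\lambda^*$ be its minimum over admissible matchings. The objective $L^{Max}_{tc}$ counts only pairs with $W_i\ne W_j$. An admissible matching is *$\alpha$-approximate* if its objective is at most $\alpha$ times the minimum. Sävje et al. obtain $\alpha=4$ for $L^{Max}$. They obtain the same factor for $L^{Max}_{tc}$ when $\mathcal C=(1,\dots,1,k)$.

## 3 An algorithm for arbitrary losses

### 3.1 Matching objective

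Draw a unit uniformly, then draw a member of its group uniformly, and let $R_{\mathbf M}$ be the distance between them. A *loss* is any nondecreasing function $\varphi:[0,\infty)\to[0,\infty]$. The objective is
$$
\mathrm E\,\varphi(R_{\mathbf M})=\frac1n\sum_{\mathbf m\in\mathbf M}\frac1{|\mathbf m|}\sum_{i,j\in\mathbf m}\varphi(d(i,j)).
$$
We write $\Lambda$ for $n$ times its minimum over admissible matchings, and assume $\Lambda<\infty$.

**Definition 2.** An admissible matching is *$(\alpha,\beta)$-approximate* for $\varphi$ if $\mathrm E\,\varphi(R_{\mathbf M}/\alpha)\le\beta\Lambda/n$.

For the loss $\varphi(r)=\mathbf 1\{r>\lambda^*\}$, this says that $L^{Max}(\mathbf M)\le\alpha\lambda^*$. The theorem of Sävje et al. thus concerns one particular loss. By Proposition 12, some rescaling of distances is unavoidable.

### 3.2 Preliminaries

Write $\varphi_\alpha(r)=\varphi(r/\alpha)$, which is nonincreasing in $\alpha$. Since $(r_1+r_2)/(\alpha_1+\alpha_2)\le\max(r_1/\alpha_1,r_2/\alpha_2)$,
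$$
r\le r_1+r_2\quad\Longrightarrow\quad\varphi_{\alpha_1+\alpha_2}(r)\le\varphi_{\alpha_1}(r_1)+\varphi_{\alpha_2}(r_2).\tag{1}
$$
The input lists the distances and the values $\varphi_\alpha(d(i,j))$ for $\alpha=1,\dots,56$, with finite values given as rationals. We describe the algorithm for finite $\varphi$. Infinite values are handled in the proof of Theorem 8.

The algorithm selects a set $V\subseteq\mathbf U$ of *sites*. A *position* is a pair $(v,s)$ of a site and a slot. A *filling* $a$ puts an amount $a(i,v,s)\ge0$ of unit $i$ in position $(v,s)$, subject to three rules:

- The amount is zero unless $s$ accepts $i$.
- Each unit is used in total amount at most one.
- Each position holds total amount at most one.

The *gaps* and *costs* of a filling are
$$
e_a(v,s)=1-\sum_i a(i,v,s),\qquad \operatorname{cost}_\alpha(a)=\sum_{i,v,s}a(i,v,s)\,\varphi_\alpha(d(i,v)).
$$

We use one result from combinatorial geometry. Its proof is a greedy polynomial-time procedure.

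**Theorem 3** (Asinowski et al., 2013, Theorem 3.1). *Suppose finitely many points are inserted one by one on a line, and let $q\ge1$. The points can be colored with $q$ colors so that, at every stage, any $3q-2$ consecutive points among those present include all colors.*

### 3.3 The algorithm

**Step 1.** Minimize $\sum_{i,j}x_{ij}\varphi(d(i,j))$ over nonnegative variables with
$$
\sum_jx_{ij}=1,\qquad\sum_sx_{ijs}\le x_{ij}\le y_j,\qquad\sum_ix_{ijs}=y_j,
$$
where $x_{ijs}=0$ unless slot $s$ accepts $i$. Here $y_j$ is the extent to which $j$ is the center of a group.

**Step 2.** Let $r_i$ be the least $r\geq0$ with $\sum_{j:d(i,j)\le r}x_{ij}\ge3/4$. Scan the units by increasing $r_i$, and make $i$ a site unless an earlier site lies within $2r_i$. If there is only one site, return the single group $\mathbf U$.

Otherwise, let the *home* $h(i)$ be the site nearest to unit $i$. Let $\nu(v)$ be the nearest other site to site $v$. Break ties by smallest index, and define
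$$
\delta_v=d(v,\nu(v)),\qquad f_v=|h^{-1}(v)|\,\varphi_6(\delta_v),\qquad z_v=\max\Big(0,\,1-\sum_{j:h(j)=v}y_j\Big).
$$
Write $f(Z)=\sum_{v\in Z}f_v$. A filling is *nearly complete* if $e_a(v,s)\le z_v$ at every position.

**Step 3.** Let $D$ be the shortest-path distance in the complete graph on $V$ with edge lengths $\varphi_8(d(u,v))$. For nonempty $Z\subseteq V$, put
$$
g(Z)=\min_{a\text{ nearly complete}}\Big\{\operatorname{cost}_4(a)+\sum_{v,s}e_a(v,s)D(v,Z)\Big\},\qquad F(Z)=f(Z)+g(Z).
$$
Start from $Z=V$. Add, remove or exchange one site, keeping $Z$ nonempty, as long as this lowers $F$ by more than $F(Z)/(80n)$.

**Step 4.** Build a shortest-path forest for $D$ whose roots are the sites in $Z$. Call $D(v,Z)$ the *depth* of $v$. List the sites tree by tree in depth-first preorder. Following this list, place $\lfloor16nz_v\rfloor$ consecutive copies of each site $v$ on a line. Insert the copies by increasing depth, and apply Theorem 3 with $q=n$. Choose the color whose copies have the least total $f$-value, and let $Q$ be the set of sites with a copy of that color. The members of $Z\cup Q$ are the *donors*.

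**Step 5.** Find a set $X$ of donors such that $\nu(v)\notin X$ for all $v\in X$, and every donor outside $X$ equals $\nu(v)$ for some $v\in X$.

**Step 6.** For $S=V\setminus X$, assign distinct accepted units to all positions of $S$, minimizing the sum of $\varphi_{28}(d(i,v))$. Assign every other unit to its nearest site in $S$. Units assigned to the same site form a group. Repeat with $S=V$ if that is feasible. Return the matching with the smaller sum of $\varphi_{28}(d(i,v))$ over all units.

Step 2 uses the filtering method of Lin and Vitter (1992), in the form given by Charikar et al. (2002). The analysis of Step 3 adapts the facility location arguments of Korupolu, Plaxton and Rajaraman (2000), Arya et al. (2004), and Gupta and Tangwongsan (2008). Passing units along a tree goes back to Khuller and Sussmann (2000).

### 3.4 Properties

We state the properties here and prove them in the appendix.

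#### 3.4.1 Optimality

The number $f_v$ is the price of dissolving site $v$ and sending its units to $\nu(v)$. The first lemma says that each site is almost a complete group, and that the linear program pays for dissolving the missing fraction.

**Lemma 4.** *The sites have the following properties.*

1. *$z_v\le1/4$ for all $v$, and $H:=\sum_i\varphi_2(d(i,h(i)))\le4\Lambda$.*
2. *$\sum_vz_vf_v\le5\Lambda$.*
3. *Some nearly complete filling $a^0$ has $\operatorname{cost}_4(a^0)\le5\Lambda$.*
4. *There are a set $O\subseteq V$ and a filling $a^*$ without gaps outside $O$ such that $f(O)\le5\Lambda$ and $\operatorname{cost}_4(a^*)\le5\Lambda$.*

Step 3 solves an idealized problem, in which a dissolved site has an unlimited supply and every site can relay without limit.

**Lemma 5.** *If $O\ne\emptyset$, Step 3 ends with $F(Z)\le100\Lambda$.*

Step 4 removes both idealizations. The next lemma holds for every pattern of gaps, so one set of donors serves all slots. This is why the constants do not depend on $k$ or $t$.

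**Lemma 6.** *We have $f(Q)\le80\Lambda$. Moreover, let $0\le e_v\le z_v$ for all $v$, with $e_v=0$ at donors. Then there are weighted simple paths in the forest, all ending at donors, such that:*

1. *The paths starting at $v$ have total weight $e_v$.*
2. *Each edge carries weight at most $1/4$, and each donor receives weight at most $1/4$.*
3. *The total weighted length is at most $2\sum_ve_vD(v,Z)$.*

Units move backward along these paths to close the gaps. Step 5 ensures that each dissolved site has a surviving nearest neighbor, and that each surviving donor can be replenished.

**Lemma 7.** *The set $X$ in Step 5 can be found in polynomial time. Some filling has no gaps on $V\setminus X$ and has $\operatorname{cost}_{28}$ at most $2g(Z)+f(X)$.*

**Theorem 8.** *For every metric, every constraint vector $\mathcal C$ and every loss $\varphi$, a $(56,728)$-approximate generalized full matching can be found in deterministic polynomial time.*

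#### 3.4.2 Complexity

Step 1 and each evaluation of $g$ are linear programs of polynomial size. Every value of $F$ is therefore a rational number of polynomial encoding length. Each move in Step 3 multiplies $F$ by less than $1-1/(80n)$, so the number of moves is polynomial. Step 4 colors at most $4n^2$ points, and Step 6 consists of minimum-cost bipartite matchings.

### 3.5 Extensions

Suitable losses give guarantees for several features of a matching at once.

**Corollary 9.** *Each of the following can be achieved by an admissible matching $\mathbf M$ obtained from one application of Theorem 8.*

1. *Given a caliper $\lambda\ge\lambda^*$ and an integer $p\ge1$, we have $L^{Max}(\mathbf M)\le56\lambda$ and*
$$
(\mathrm E R_{\mathbf M}^p)^{1/p}\le56\cdot728^{1/p}(\mathrm E R_{\mathbf M'}^p)^{1/p}
$$
*for every admissible $\mathbf M'$ with $L^{Max}(\mathbf M')\le\lambda$.*
2. *Given a tolerance $\lambda$, we have $\Pr(R_{\mathbf M}>56\lambda)\le728\Pr(R_{\mathbf M'}>\lambda)$ for every admissible $\mathbf M'$.*
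3. *Given a nonincreasing function $\pi$ such that some admissible $\mathbf M'$ has $\Pr(R_{\mathbf M'}\ge r)\le\pi(r)$ for all $r\geq 0$, we have*
$$
\Pr(R_{\mathbf M}\ge56r)\le728(1+2\ln n)\,\pi(r)\quad\text{for all }r\geq 0.
$$

The proof of Theorem 8 never uses the rule by which a slot accepts units. Slots may therefore describe overlapping requirements, such as one treated woman and two further treated units of either sex.

## 4 An algorithm for the bottleneck objectives

Let $\rho(i)$ be the least radius at which the closed ball around $i$ satisfies $\mathcal C$. In every admissible matching, $i$ shares its group with a unit at distance at least $\rho(i)$. Thus $\rho(i)$ is a benchmark for the individual unit.

### 4.1 The algorithm

Fix $\tau\ge0$ and a trial value $\lambda$.

1. Scan the units with $\rho(i)\le\tau$ by increasing $\rho(i)$. Make $i$ an *inner seed* unless an earlier inner seed lies within $2\rho(i)$.
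2. Among units farther than $\lambda+2\tau$ from all inner seeds, choose a maximal set of *outer seeds* whose pairwise distances exceed $\lambda$.
3. Use bipartite matching to fill $t$ slots for each outer seed with distinct accepted units, each within $\lambda$ of its seed. If this is impossible, the trial fails.
4. Assign each unused unit to its nearest inner seed if that seed is within $\lambda+2\tau$. Otherwise assign it to an outer seed within $\lambda$.

Use binary search over the sorted pairwise distances to find a successful $\lambda$ that is either the smallest distance or follows a failing one. Return its groups. The scan in the first step is the greedy rule of Mettu and Plaxton (2003), also used by Jung, Kannan and Lutz (2020).

### 4.2 Properties

**Theorem 10.** *For every $\mathcal C$ and $\tau\ge0$, the algorithm returns in polynomial time an admissible matching with*
$$
L^{Max}(\mathbf M)\le2\lambda^*+4\tau,
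$$
*in which $d(i,j)\le2\rho(i)+2\rho(j)$ whenever $i$ and $j$ share a group and $\rho(i),\rho(j)\le\tau$.*

*In particular, $\tau=0$ gives a 2-approximate matching. For $\varepsilon>0$, the choice $\tau=(\varepsilon/4)\max_i\rho(i)$ gives a $(2+\varepsilon)$-approximate matching in which $d(i,j)\le(2+16/\varepsilon)(\rho(i)+\rho(j))$ for all pairs that share a group.*

A variant of the algorithm handles the second objective of Sävje et al. under much more general constraints.

**Theorem 11.** *If at least two of $c_1,\dots,c_k$ are positive, a 3-approximate matching for $L^{Max}_{tc}$ can be found in polynomial time.*

The factors two and three are computational limits. The term $4\tau$ is necessary regardless of running time.

**Proposition 12.**

1. *For $\mathcal C=(3,1,4)$, it is NP-hard to approximate $L^{Max}$ within a factor below two, or $L^{Max}_{tc}$ within a factor below three.*
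2. *For every $0<\tau<1/4$, there is an instance with $\lambda^*=1$ in which every admissible matching either has $L^{Max}\ge2+4\tau$, or groups two units with $\rho(i),\rho(j)\le\tau$ and $d(i,j)\ge1$.*

Hardness below two is well known for bottleneck problems of this kind (Aggarwal et al., 2010). We include it because one reduction gives both statements in part 1.

## 5 Concluding remarks

Constant-factor guarantees for generalized full matching extend to every loss that does not decrease with distance. For the largest distance, the best factor in polynomial time is two unless P = NP, and the price of preserving local quality is known exactly.

Theorems 8 and 10 produce different matchings. The example in the introduction shows that one matching cannot be near the unrestricted optimum for both the maximum and the mean. It remains open whether the scale factor 56 can be brought near two while the other constant stays bounded. We also do not know whether the logarithm in Corollary 9 can be removed, or whether Theorem 8 can be achieved in near-linear time.

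# Proofs and additional results

## S1 Arbitrary losses

### S1.1 Sites

**Proof of Lemma 4.** In each group $\mathbf m$ of an optimal matching, choose a *center* $j\in\mathbf m$ that minimizes $\sum_{i\in\mathbf m}\varphi(d(i,j))$. Let $j(i)$ be the center of the group of $i$. By averaging, $\sum_i\varphi(d(i,j(i)))\le\Lambda$. These centers give a feasible solution in Step 1. Hence the numbers $\ell_i=\sum_jx_{ij}\varphi(d(i,j))$ sum to at most $\Lambda$.

*Part 1.* More than a quarter of the weight $x_{i\cdot}$ lies at distance at least $r_i$ from $i$, so $\varphi(r_i)\le4\ell_i$. Since $d(i,h(i))\le2r_i$, we get $H\le4\Lambda$.

Distinct sites satisfy $d(u,v)>2\max(r_u,r_v)$. Every unit within $r_v$ of a site $v$ therefore has home $v$. As $y_j\ge x_{vj}$, the sum $Y_v=\sum_{j:h(j)=v}y_j$ is at least $3/4$.

The other parts use two inequalities. For any units $i,j$,
$$
d(i,h(j))\le d(i,j)+d(j,h(i))\le2d(i,j)+d(i,h(i)).
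$$
If $h(j)\ne h(i)$, this also gives $\delta_{h(i)}\le2d(i,j)+2d(i,h(i))$. By (1),
$$
\varphi_4(d(i,h(j)))\le\varphi(d(i,j))+\varphi_2(d(i,h(i))),\tag{S1}
$$
$$
\varphi_6(\delta_{h(i)})\le\varphi(d(i,j))+\varphi_2(d(i,h(i)))\quad\text{if }h(j)\ne h(i).\tag{S2}
$$

*Part 2.* Since $x_{ij}\le y_j$, we have $\sum_{j:h(j)\ne h(i)}x_{ij}\ge z_{h(i)}$. Multiply (S2) by $x_{ij}$ and sum to get $\sum_vz_vf_v\le\sum_i\ell_i+H\le5\Lambda$.

*Part 3.* Set $a^0(i,v,s)=\sum_{j:h(j)=v}x_{ijs}/\max(1,Y_v)$. This is a filling with gaps $z_v$. By (S1), its cost is at most $\sum_i\ell_i+H$.

*Part 4.* Let $O$ consist of the sites that are the home of no center. Applying (S2) with $j=j(i)$ to the units with home in $O$ gives $f(O)\le\Lambda+H$. For each $v\notin O$, fill its positions from one optimal group whose center has home $v$. These groups are distinct, and (S1) bounds the cost by $\Lambda+H$. ∎

### S1.2 Local search

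We first describe how to compare two fillings $a$ and $b$. Form a digraph on the units and positions. Where $b(i,v,s)>a(i,v,s)$, send the difference from $(v,s)$ to $i$. Where it is smaller, send the absolute difference in the opposite direction. The net outflow at a position is $e_a-e_b$.

Decompose this flow into weighted cycles and weighted paths, each path leading from a node with positive net outflow to one with negative net outflow. At each position where $\min(e_a,e_b)>0$, add a trivial path of that weight, which starts and ends there.

For a path or cycle $P$, let $\omega(P)$ be its weight, and let $|P|$ be the sum of $\varphi_4(d(i,v))$ over its arcs. To *apply* $P$ is to change $a$ by $\omega(P)$ toward $b$ on each of its arcs. This changes $\operatorname{cost}_4$ by $\omega(P)\Delta(P)$, where $\Delta(P)\le|P|$.

**Lemma S1.** *The decomposition has the following properties.*

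1. *The paths starting at a position have total weight $e_a$, and those ending there have total weight $e_b$.*
2. *Applying any subfamily gives a filling whose gaps lie between those of $a$ and $b$. Its gap at a position is the weight of the unapplied paths starting there plus the weight of the applied paths ending there.*
3. *$\sum_P\omega(P)|P|\le\operatorname{cost}_4(a)+\operatorname{cost}_4(b)$.*
4. *If $P$ leads from a position of $v$ to a position of $v'$, then $D(v,v')\le|P|$.*

**Proof.** Part 1 follows from the net outflows and the trivial paths. Applying a path changes the total at a node only if that node is an endpoint. No node is both the start of one nontrivial path and the end of another. All entries and node totals thus stay between their values under $a$ and $b$, and part 2 follows. Part 3 holds because $|b-a|\le a+b$. For part 4, each passage from a position of $u$ through a unit $i$ to a position of $u'$ satisfies $\varphi_8(d(u,u'))\le\varphi_4(d(i,u))+\varphi_4(d(i,u'))$ by (1). ∎

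**Proof of Lemma 5.** Compare $a^0$ with $a^*$, and apply the paths that start at a position and end at a unit. The result is nearly complete. Its gap at a position of $v$ consists of paths $P$ that end at positions of $O$, and for these $D(v,O)\le|P|$. Therefore
$$
g(O)\le\operatorname{cost}_4(a^0)+\sum_P\omega(P)|P|\le15\Lambda.\tag{S3}
$$

Now let $a$ and $b$ attain $g(Z)$ and $g(O)$, and compare them. Applying any subfamily gives a nearly complete filling. Write $F=F(Z)$.

*Additions.* Define $\gamma(P)$ from $\Delta(P)$ by subtracting $D(v,Z)$ if $P$ starts at a position of $v$, and adding $D(v',O)$ if it ends at a position of $v'$. By Lemma S1,
$$
\sum_P\omega(P)\gamma(P)=g(O)-g(Z).
$$
Assign every site to a $D$-nearest member of $O$. Let $\mathcal P_o$ contain the paths that end at positions of sites assigned to $o$. Applying $\mathcal P_o$ shows that
$$
g(Z\cup\{o\})\le g(Z)+\sum_{P\in\mathcal P_o}\omega(P)\gamma(P).
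$$
By the stopping rule, this sum is at least $-f_o-F/(80n)$. The paths and cycles in no $\mathcal P_o$ have a nonnegative sum, since applying them cannot improve on $a$ for $Z$. Adding these inequalities gives
$$
g(Z)\le f(O)+g(O)+F/80.\tag{S4}
$$

*Removals and exchanges.* Let $\sigma(u)$ be a $D$-nearest member of $Z$ to site $u$. Fix $v\in Z$. If some $o\in O$ has $\sigma(o)=v$, let $o_v$ be such a site nearest to $v$, and put $Z_v=(Z\setminus\{v\})\cup\{o_v\}$. Otherwise put $Z_v=Z\setminus\{v\}$, which is nonempty because $O$ is. The sites $o_v$ are distinct for distinct $v$.

Consider the paths starting at positions of sites $u$ with $\sigma(u)=v$. Apply those that end at units, at a cost of at most $|P|$ per unit of weight. Any other such path ends at a position of some site $u'$. Let $o\in O$ be $D$-nearest to $u'$, so that $D(u,o)\le|P|+D(u',O)$.

If $\sigma(o)\ne v$, then $\sigma(o)\in Z_v$ and
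$$
D(u,Z_v)\le D(u,o)+D(o,v)\le2D(u,o)+D(u,v).
$$
If $\sigma(o)=v$, then $o_v\in Z_v$ and
$$
D(u,Z_v)\le D(u,v)+D(v,o)\le2D(u,v)+D(u,o).
$$
In either case, the price of this part of the gap rises by at most $2|P|+2D(u',O)+D(u,Z)$. Prices do not rise at sites with $\sigma(u)\ne v$. Each path is considered for at most one $v$, so Lemma S1 gives
$$
\sum_{v\in Z}\big(g(Z_v)-g(Z)\big)\le2g(Z)+2g(O).
$$
Summing the stopping rule over the sets $Z_v$ yields
$$
f(Z)\le f(O)+2g(Z)+2g(O)+F/80.\tag{S5}
$$
From (S3)–(S5), $F\le4f(O)+5g(O)+F/20\le95\Lambda+F/20$. Hence $F\le100\Lambda$. ∎

### S1.3 Routing

**Proof of Lemma 6.** The copies have total $f$-value at most $16n\sum_vz_vf_v$. The cheapest of the $n$ colors therefore gives $f(Q)\le80\Lambda$.

For $\theta\ge0$, let $V_\theta$ be the sites of depth at most $\theta$. A *run* is a set of sites that are consecutive in the preorder list restricted to $V_\theta$. A run with total $z$-value at least $1/4$ has at least $4n-n=3n$ copies. These copies are consecutive at the stage when exactly the copies of $V_\theta$ are present, so the run meets $Q$. Thus every run without donors has total $z$-value below $1/4$.

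Give each forest edge capacity $1/4$ in either direction, and let each donor absorb at most $1/4$. We claim that the amounts $e_v$ for $v\in V_\theta$ can be sent to donors in $V_\theta$. By the max-flow min-cut theorem, it suffices to show for each $A\subseteq V$ that
$$
\sum_{v\in A\cap V_\theta}e_v\le\tfrac14\big(|\partial A|+|A\cap V_\theta\cap(Z\cup Q)|\big),\tag{S6}
$$
where $\partial A$ is the set of forest edges with exactly one end in $A$.

The depth-first traversal crosses each edge once in each direction, so it enters $A$ across an edge exactly $|\partial A|$ times. Every maximal stretch of the traversal inside $A$ begins with such an entry or with the first visit to a root. The sites of $V_\theta$ first visited during a stretch form a run. Split these runs by deleting their donors. Roots are donors of depth zero, so each resulting run begins either after an entry or after a donor in $A\cap V_\theta$. The number of runs is therefore at most the count in parentheses in (S6). Each has total $e$-value below $1/4$, which proves the claim.

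Now make all supplies $e_v$ available, and open the donors in order of increasing depth. After each opening, augment to a maximum flow. Augmenting paths never reduce the amount absorbed by a donor. By the claim, the final flow routes all supplies, and for every $\theta$ the donors in $V_\theta$ absorb at least $\sum_{v\in V_\theta}e_v$.

The weight ending at depth above $\theta$ is thus at most the weight starting at depth above $\theta$. Integrating over $\theta$ shows that the weighted sum of the final depths is at most $\sum_ve_vD(v,Z)$. Cancel opposite flows on each edge and decompose into simple paths. The length of each path is at most the sum of the depths of its ends, which proves the length bound. ∎

### S1.4 Completing the groups

**Proof of Lemma 7.** We first construct $X$. Along a cycle of $\nu$, the values $\delta_v$ cannot increase, so they are equal. If the cycle had length at least three, the tie-breaking rule would give each site a successor of smaller index than its predecessor. Summing indices around the cycle shows this to be impossible. All cycles therefore have length two.

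Start with $X$ empty and all donors undecided. Choose an undecided $v$ such that no undecided $u\ne\nu(v)$ has $\nu(u)=v$. Such a site exists: either some undecided site has no undecided preimage, or $\nu$ permutes the undecided sites in cycles of length two. Put $v$ in $X$, mark $v$ and $\nu(v)$ as decided, and repeat.

Every donor outside $X$ is then the image of a member of $X$. For $v\in X$, the site $\nu(v)$ cannot enter $X$ after $v$. Had it entered earlier, the selection rule would have forced $v=\nu(\nu(v))$, and $v$ would have been marked at that time. Hence $\nu(v)\notin X$.

*Relaying.* Let $a$ attain $g(Z)$. For each slot $s$, apply Lemma 6 to the gaps $e_a(v,s)$ of the sites that are not donors. The *stops* of a path are its vertices, except that the vertex closest to the root in the tree is omitted if it is an interior vertex. Consecutive stops are at most two edges apart. If $u$ and $u'$ are consecutive stops, in this order, on a path of weight $\omega$, move an amount $\omega$ of the original content of $(u',s)$ to $(u,s)$.

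A path with an interior stop at $u'$ uses the edge from $u'$ to its parent. Each position therefore gives at most $1/4$ as an interior stop and at most $1/4$ as a final stop. It originally holds at least $3/4$. All moves can thus use disjoint portions of the original content, and no portion moves twice.

The resulting filling $a'$ has no gaps outside the donors, and gaps of at most $1/2$ at donors. By (1), a moved portion has $\varphi_{20}$-cost at most its former $\varphi_4$-cost plus the lengths of the edges it crosses. Hence
$$
\operatorname{cost}_{20}(a')\le\operatorname{cost}_4(a)+2\sum_{v,s}e_a(v,s)D(v,Z).\tag{S7}
$$

*Replenishing.* For each donor $u\notin X$, choose $v\in X$ with $\nu(v)=u$. These choices are distinct. For each slot $s$, close the gap at $(u,s)$ with content from $(v,s)$, which holds at least $1/2$. The new filling $a''$ has no gaps outside $X$. By (1),
$$
\operatorname{cost}_{28}(a'')\le\operatorname{cost}_{20}(a')+\sum_{v\in X}\frac t2\,\varphi_8(\delta_v).
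$$
Every position holds more than $1/2$ under $a$, so the last sum is at most
$$
\sum_{v\in X}\sum_{i,s}a(i,v,s)\,\varphi_8(\delta_v).
$$
The terms with $h(i)=v$ total at most $f(X)$. If $h(i)\ne v$, then $\delta_v\le d(v,i)+d(i,h(i))\le2d(i,v)$, so the other terms total at most $\operatorname{cost}_4(a)$. With (S7), this gives $\operatorname{cost}_{28}(a'')\le2g(Z)+f(X)$. ∎

**Proof of Theorem 8.** Suppose first that $\varphi$ is finite. Let $T$ be the sum of $\varphi_{28}(d(i,v))$ over all units $i$ and their assigned sites $v$. Two units assigned to $v$ satisfy $\varphi_{56}(d(i,j))\le\varphi_{28}(d(i,v))+\varphi_{28}(d(j,v))$. Therefore $n\,\mathrm E\,\varphi(R_{\mathbf M}/56)\le2T$, and it suffices to prove $T\le364\Lambda$.

If there is one site, then $T\le H\le4\Lambda$. Otherwise, Lemma 7 and the integrality of bipartite matching show that Step 6 fills all positions of $V\setminus X$ at cost at most $2g(Z)+f(X)$. The resulting groups satisfy $\mathcal C$. Each remaining unit can go to its home, or to $\nu(h(i))$ if its home is in $X$. By (1), these units cost at most $H+f(X)$ in total. If $O\ne\emptyset$, then
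$$
T\le2g(Z)+2f(X)+H\le2F(Z)+2f(Q)+H\le(200+160+4)\Lambda.
$$
If $O=\emptyset$, the filling $a^*$ shows that $S=V$ is feasible and gives $T\le5\Lambda+H\le9\Lambda$.

If $\varphi$ takes infinite values, let $K$ be the largest finite loss value in the input. Run the algorithm with $\min(\varphi,N)$, where $N=728n^2K+1$. The returned average loss is at most $728\Lambda/n\le728K$. Each within-group pair has probability at least $1/n^2$, so none has loss $N$. The bound therefore holds for $\varphi$ itself. The running time was established in Section 3.4.2 and Lemma 7. ∎

**Proof of Corollary 9.** For part 1, use $\varphi(r)=r^p$ for $r\le\lambda$ and $\varphi(r)=\infty$ otherwise. For part 2, use $\varphi(r)=\mathbf 1\{r>\lambda\}$.

For part 3, use $\varphi=1/\pi$. List the values of $R_{\mathbf M'}$ in decreasing order, with probabilities $q_1,q_2,\dots$. Since $q_1\ge1/n^2$,
$$
\mathrm E\,\varphi(R_{\mathbf M'})\le\sum_l\frac{q_l}{q_1+\dots+q_l}\le1+\ln(1/q_1)\le1+2\ln n.
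$$
Theorem 8 and Markov's inequality give the claim. ∎

## S2 Bottleneck objectives

**Proof of Theorem 10.** If $\lambda\ge\lambda^*$, the outer seeds lie in distinct groups of an optimal matching, and those groups can fill their slots. Every such trial succeeds. Since $\lambda^*$ is one of the pairwise distances, the search returns $\lambda\le\lambda^*$.

The last step assigns all unused units, by the maximality of the outer seeds. Each unit ends within $\lambda+2\tau$ of its seed, which gives the bound on $L^{Max}$.

A unit used in the third step is farther than $2\tau$ from every inner seed. Thus all units within $2\tau$ of an inner seed go to their nearest inner seed. Distinct inner seeds satisfy $d(u,v)>2\max(\rho(u),\rho(v))$, so each inner seed $v$ receives its whole ball of radius $\rho(v)$. All groups therefore satisfy $\mathcal C$. A unit with $\rho(i)\le\tau$ has an inner seed within $2\rho(i)$, and so ends within $2\rho(i)$ of its seed. This gives the local bound.

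Let $\bar\rho=\max_i\rho(i)$, so that $\bar\rho\le\lambda^*$. The local bound with $\tau=\bar\rho$ shows that $\lambda^*\le4\bar\rho$. For $\tau=\varepsilon\bar\rho/4$, we have $4\tau\le\varepsilon\lambda^*$. A unit with $\rho(i)>\tau$ then ends within $\lambda+2\tau\le(16/\varepsilon+2)\rho(i)$ of its seed. The final statement follows. ∎

**Proof of Theorem 11.** For a trial value $\lambda$, call $i$ and $j$ *compatible* if $d(i,j)\le\lambda$, or if $W_i=W_j$ and $d(i,j)\le2\lambda$. Choose a maximal set of pairwise incompatible seeds. Fill their slots with distinct accepted units compatible with the respective seeds, and attach every other unit to a compatible seed.

Every admissible group contains at least two conditions. If $\lambda$ is at least the optimal value of $L^{Max}_{tc}$, any two members of an optimal group are therefore compatible. The seeds then lie in distinct optimal groups, and the trial succeeds. Binary search finds a successful $\lambda$ no larger than the optimum.

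Of two group members with different conditions, at most one has the condition of their seed. Their distance is thus at most $2\lambda+\lambda$. ∎

**Proof of Proposition 12.** *Part 1.* We reduce from exact cover by 3-sets, which is NP-complete (Garey and Johnson, 1979). Condition 1 consists of the elements and three dummies. Condition 2 consists of the given triples and one guard. Each triple is adjacent to its elements and to the dummies. The guard is adjacent only to the dummies.

Call an admissible matching *good* if all within-group pairs from different conditions are adjacent. In a good matching, the guard's group contains all three dummies and no element. Every other group contains a triple and exactly the three elements of that triple, so we obtain an exact cover. Conversely, an exact cover gives a good matching when the unused triples join the guard.

For $L^{Max}$, give nonadjacent pairs from different conditions distance 2, and all other distinct pairs distance 1. For $L^{Max}_{tc}$, give adjacent pairs distance 1, distinct pairs within a condition distance 2, and the remaining pairs distance 3. Both are metrics. The optimum is 1 if a good matching exists. Otherwise it is 2 in the first case and 3 in the second.

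*Part 2.* Take $\mathcal C=(3,3,0,6)$. We place units at the nodes of a weighted graph and use shortest-path distances. Side $A$ has the following nodes, and all its edges have length $\tau$.

- A hub holds three units of condition 1 and three of condition 2.
- Twenty leaves, each joined to the hub, hold one unit of condition 2 each.
- For each three-element set $I\subseteq\{1,\dots,20\}$, a node $a_I$ holds three units of condition 1 and is joined to the leaves in $I$.

Side $B$ is a copy with conditions 1 and 2 exchanged, and with nodes $b_I$ in place of $a_I$. For each $I$, add a node $o_I$ holding one unit of condition 3, and join $a_I,b_I,o_I$ pairwise by edges of length 1.

Every unit on the two sides has $\rho\le\tau$, and the sides are at distance 1. The triangles $\{a_I,b_I,o_I\}$, together with one group for each hub and its leaves, form an admissible matching with largest distance 1. The unit at $o_I$ has no other unit closer than 1, so $\lambda^*=1$.

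Consider an admissible matching in which no group meets both sides. Side $A$ has 23 units of condition 2, and side $B$ has 23 units of condition 1. There are thus at most $7+7=14$ groups. Lovász (1978) proved that, for $m\ge2r$, every coloring of the $r$-subsets of an $m$-set with fewer than $m-2r+2$ colors gives two disjoint subsets the same color. With $m=20$ and $r=3$, some group contains the units at $o_I$ and $o_J$ for disjoint $I$ and $J$.

A path between these nodes begins and ends with edges of length 1. In between, it uses either another such edge or at least four edges of length $\tau$. Its length is therefore at least $2+4\tau$. ∎
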